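# The Limits of Exact Expressions: Mutual Plus Lautum Information Is Optimal for the Generalization Error up to a Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, it is shown that, for a broad class of learning algorithms, no information measure describes the generalization error much better than the sum of the mutual and the lautum information. An information measure is any function of the joint law of data and model that satisfies the data processing inequality. It need not be continuous, convex, or additive, and it may be designed for the algorithm under study. The algorithms considered map empirical risks, modulo constants, homeomorphically onto an open convex set of densities on an atomless set of models. If some information measure matches the generalization error within a factor $C$ for all i.i.d. data distributions, then a multiple of mutual plus lautum information matches it within a factor $C^2$, even for dependent data. This holds for every sample size, whether the measure is evaluated on the whole dataset, on a single data point, or on any intermediate number of data points. The exponent two is optimal. For empirical risk minimization with $f$-divergence regularization, the best factor over all information measures is computed exactly. The algorithms for which some information measure is exact are also classified. The proof combines an exact simulation of one i.i.d. learning problem by another with a version of Chentsov's theorem that tolerates a constant-factor violation of data processing.

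## I. Introduction

Information-theoretic studies of the generalization error have produced bounds and identities. Bounds are available in terms of the mutual information between model and dataset [6], its individual-sample version [7], $f$-informations and maximal leakage [8], and conditional mutual information [9]. The best-known identity concerns the Gibbs algorithm at temperature $\lambda$. Its generalization error is $\lambda(I+L)$, where $I$ and $L$ are the mutual and the lautum information [5] between model and dataset [3], [4].

The method of gaps of Perlaza and Zou [1], [2] carries this identity beyond the Gibbs algorithm. In [1, Section V-B], the generalization error of a general algorithm is written as $\lambda(I+L)$ plus a remainder, which compares the algorithm with a Gibbs algorithm. A single-data-point counterpart appears in [1, Section VI]. In both cases, $I+L$ arises because a Gibbs measure has been chosen as the reference. Other references lead to other expressions [10].

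This raises the question studied here. *Is the term $I+L$ an artifact of the reference? Could another algorithm have an information measure of its own, which tracks its generalization error when $I+L$ does not?* Known negative results concern particular information measures [11], [12], or the estimation of the population risk from the training set [13]. They do not compare all information measures with one another.

### A. Contributions and Related Work

For the regular algorithms of Definition 1, the question is answered as follows.

1. If any information measure matches the generalization error within a factor $C$, then a multiple of $I+L$ matches it within $C^2$ (Theorem 1). Variants cover discontinuous algorithms and supersample bounds (Theorem 3).
2. The factor $C^2$ cannot be improved (Theorem 4).
3. Under $f$-divergence regularization, the best factor over all information measures is exactly $\sup uf''(u)/\inf uf''(u)$, and $I+L$ attains it (Theorem 5).
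4. If the generalization error equals an information measure, then it equals $\lambda(I+L)$, and the algorithm has an explicit form (Corollary 1).

The closest mathematical results are two uniqueness theorems. Chentsov's theorem characterizes the Fisher metric by its contraction under Markov kernels [14], [15]. Jiao *et al.* showed that, on alphabets with at least three letters, relative entropy is the only Bregman divergence satisfying data processing, up to scale [16]. Both require data processing to hold exactly. Theorem 2 below allows it to fail by an arbitrary constant factor. It also assumes no smoothness and no convex potential, and it applies on arbitrarily small open sets. Its averaging step is borrowed from the classical unitarization of bounded group representations [17]. The comparison of experiments follows Blackwell [18].

### B. Notation

The set of models $\mathcal M\subseteq\mathbb R^d$ is a Borel set with an **atomless** probability measure $Q$. Write $L^\infty=L^\infty(Q)$ and $\langle f,g\rangle=\int fg\,\mathrm dQ$. Probability measures are identified with their densities. The set
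$$\mathcal D=\{p\in L^\infty:\ \operatorname{ess\,inf}p>0,\ \langle p,1\rangle=1\}$$
carries the $L^\infty$ topology. The Jeffreys divergence is
$$J(p,q)=D(p\|q)+D(q\|p)=\langle p-q,\log p-\log q\rangle .$$

A *score at* $p\in\mathcal D$ is a nonzero $s\in L^\infty$ with $\langle p,s\rangle=0$. It is always regarded as a random variable under $p$. The notation $X\preceq Y$ denotes the convex order, that is, $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for all convex $\varphi$. A Markov kernel $K$ on $\mathcal M$ acts by $Kf=\int K(\cdot|\theta)f(\theta)\,\mathrm dQ(\theta)$.

Two classical results are used.

* **Strassen's theorem [19].** If $X$ and $Y$ are bounded and $X\preceq Y$, then they admit a coupling with $\mathbb E[Y|X]=X$.
* **Mignot's theorem [20].** Let $T$ map an open ball of a Euclidean space into that space, with $(w-w',T(w)-T(w'))\ge0$ for all $w,w'$. Then $T$ is differentiable Lebesgue-almost everywhere.

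## II. Algorithms and Information Measures

Each data point is identified with the loss function that it induces on $\mathcal M$, which is an element of $L^\infty$. The empirical risk of a dataset $\mathbf z=(z_1,\dots,z_n)$ is then the function $\bar{\mathbf z}=\frac1n\sum_i z_i$.

**Definition 1 (Regular Algorithm).** Let $\mathcal Z\subseteq L^\infty$ be open, and let $\mathcal U\subseteq\mathcal D$ be nonempty, open, and convex. Let $F:\mathcal Z\to\mathcal U$ be a continuous open surjection such that $F(x)=F(y)$ if and only if $x-y$ is constant. The algorithm that draws the model $\Theta$ from the density $p_{\mathbf z}=F(\bar{\mathbf z})$ is said to be *regular*. A probability measure $P_{\mathbf Z}$ is *admissible* if it is supported on finitely many datasets, all with $\bar{\mathbf z}\in\mathcal Z$.

The Gibbs algorithm $F(x)\propto e^{-x/\lambda}$ is regular with $\mathcal Z=L^\infty$ and $\mathcal U=\mathcal D$. It remains regular when $\mathcal Z$ consists of the losses with essential range in $(0,1)$. In that case, $\mathcal U=\{p:\operatorname{ess\,sup}p<e^{1/\lambda}\operatorname{ess\,inf}p\}$. Further examples appear in Section V. The set $\mathcal U$ may be arbitrarily small, so an algorithm that is only locally regular is covered by restriction.

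**Definition 2 (Information Measure).** An *information measure* $\Phi$ assigns a value $\Phi(U;\Theta)\in[0,\infty]$ to the law of each pair $(U,\Theta)$, where $U$ takes finitely many values and $\Theta\in\mathcal M$. It satisfies
$$\Phi(U';\Theta')\le\Phi(U;\Theta)\tag{1}$$
whenever $U'-U-\Theta-\Theta'$ is a Markov chain.

Mutual information, lautum information, $f$-informations, maximal leakage, and their nonnegative nondecreasing transformations are information measures. The choice of $\Phi$ may depend on the algorithm, on $Q$, and on $n$.

## III. Generalization Error

Let $\mathbf Z$ and $\mathbf Z'$ be independent with law $P_{\mathbf Z}$. The generalization error [1, Definition 4] is
$$\overline{\overline{\mathsf G}}(P_{\mathbf Z})=\mathbb E\,\langle p_{\mathbf Z},\bar{\mathbf Z}'-\bar{\mathbf Z}\rangle .\tag{2}$$
The symbols $I$ and $L$ always refer to the pair $(\mathbf Z,\Theta)$.

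**Definition 3 (Tightness).** Let $1\le C<\infty$ and $1\le m\le n$. An information measure $\Phi$ is *$C$-tight at order $m$* if every admissible product measure $P_{\mathbf Z}=P_Z^{\otimes n}$ satisfies
$$\Phi(Z_1,\dots,Z_m;\Theta)\ \le\ \overline{\overline{\mathsf G}}(P_{\mathbf Z})\ \le\ C\,\Phi(Z_1,\dots,Z_m;\Theta).\tag{3}$$

Equivalently, $C\Phi$ is a valid generalization bound that never overestimates by more than a factor $C$. The orders $m=n$ and $m=1$ correspond respectively to the algorithm-driven and data-driven viewpoints of [1].

For each $p\in\mathcal U$, choose $x_p\in\mathcal Z$ with $F(x_p)=p$, and define
$$\mathsf d(p,q)=\langle p-q,\ x_q-x_p\rangle .\tag{4}$$
This quantity does not depend on the choices. In the terminology of [1], it is the sum of the two algorithm-driven gaps obtained when two datasets exchange their instances of the algorithm. The following elementary lemma is the analogue of the pairwise formula for the Gibbs algorithm in [1, Section V-D].

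**Lemma 1.** For every admissible $P_{\mathbf Z}$,
$$\overline{\overline{\mathsf G}}(P_{\mathbf Z})=\tfrac12\,\mathbb E\,\mathsf d(p_{\mathbf Z},p_{\mathbf Z'}),\qquad I+L=\tfrac12\,\mathbb E\,J(p_{\mathbf Z},p_{\mathbf Z'}).\tag{5}$$
In particular, let $x$ and $y$ lie in a ball contained in $\mathcal Z$. Set $p=F(x)$ and $q=F(x+(y-x)/n)$. For i.i.d. data with $P_Z=(1-\epsilon)\delta_x+\epsilon\delta_y$,
$$\overline{\overline{\mathsf G}}=n\epsilon\,\mathsf d(p,q)+O(\epsilon^2),\qquad I+L=n\epsilon\,J(p,q)+O(\epsilon^2).\tag{6}$$

*Proof:* Symmetrizing (2) in $\mathbf Z$ and $\mathbf Z'$ gives the first equality in (5). With $\bar p=\mathbb Ep_{\mathbf Z}$,
$$I+L=\mathbb E\langle p_{\mathbf Z}-\bar p,\log p_{\mathbf Z}-\log\bar p\rangle=\mathbb E\langle p_{\mathbf Z}-p_{\mathbf Z'},\log p_{\mathbf Z}\rangle,$$
and symmetrizing gives the second. For (6), the point $y$ appears once in the dataset with probability $n\epsilon+O(\epsilon^2)$, and more than once with probability $O(\epsilon^2)$. ∎

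## IV. Optimality of Mutual Plus Lautum Information

The following theorem is the main result.

**Theorem 1.** Consider a regular algorithm, and assume that some information measure is $C$-tight at some order $m\in\{1,\dots,n\}$. Then there exists $\lambda\in[0,\infty)$ such that, for all $p,q\in\mathcal U$,
$$\frac{\lambda}{C}\,J(p,q)\ \le\ \mathsf d(p,q)\ \le\ C\lambda\,J(p,q).\tag{7}$$
Consequently, for every admissible $P_{\mathbf Z}$, whether or not it is a product measure,
$$\frac{\lambda}{C}\,(I+L)\ \le\ \overline{\overline{\mathsf G}}(P_{\mathbf Z})\ \le\ C\lambda\,(I+L).\tag{8}$$

Thus $\frac\lambda C(I+L)$ is $C^2$-tight at order $n$. Since (7) holds pointwise, (8) extends to every $P_{\mathbf Z}$ for which (5) holds, finitely supported or not. The proof has two steps, which are linked by the following notion.

**Definition 4.** A function $\mathsf d$ of the form (4) is *$C$-contractive* if:

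* (a) every $p\in\mathcal U$ has a neighborhood on which $\mathsf d(p,\cdot)\ge0$; and
* (b) whenever $s$ and $s'$ are scores at $p\in\mathcal U$ and $p'\in\mathcal U$, respectively, and $rs'\preceq s$ for some $r>1$, all sufficiently small $t>0$ satisfy
$$\mathsf d\big(p',p'(1+ts')\big)\le C\,\mathsf d\big(p,p(1+ts)\big).\tag{9}$$

### A. Step One

The first step eliminates the unknown information measure.

**Lemma 2.** Under the assumptions of Theorem 1, the function $\mathsf d$ is $C$-contractive.

*Proof:* See Appendix B. ∎

In view of (6), it would suffice to compare two learning problems to first order in $\epsilon$. However, $\Phi$ may be discontinuous, so events of probability $O(\epsilon^2)$ cannot be neglected. The proof therefore simulates one problem by the other *exactly*. It uses auxiliary data points of probability $\epsilon^{3/2}$. These are frequent enough to reproduce the second-order events, and rare enough to leave the leading term of (6) unchanged.

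### B. Step Two

The second step is a stable form of Chentsov's theorem.

**Theorem 2.** Let $\mathcal U\subseteq\mathcal D$ be nonempty, open, and convex, and let $p\mapsto x_p$ be an arbitrary map from $\mathcal U$ to $L^\infty$. If $\mathsf d$ in (4) is $C$-contractive, then (7) holds for some $\lambda\in[0,\infty)$.

*Proof:* See Section VI. ∎

Theorem 1 follows from Lemma 2, Theorem 2, and (5).

### C. Two Variants

Continuity of the algorithm, and its dependence on the empirical risk alone, are needed only because (3) is restricted to i.i.d. data. The first part of the next theorem drops both assumptions. The second part covers the supersample setting of [9].

**Theorem 3.** In each of the following cases, there exists $\lambda\in[0,\infty)$ such that (8) holds for all finitely supported $P_{\mathbf Z}$ on the domain of the algorithm.

* (i) The algorithm $\mathbf z\mapsto p_{\mathbf z}$ is arbitrary, and its instances form a nonempty open convex set $\mathcal U\subseteq\mathcal D$. Some information measure satisfies $\Phi(\mathbf Z;\Theta)\le\overline{\overline{\mathsf G}}\le C\Phi(\mathbf Z;\Theta)$ whenever $P_{\mathbf Z}$ is uniform on two datasets.
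* (ii) The algorithm is regular, and (3) holds with $\Phi(Z_1,\dots,Z_m;\Theta)$ replaced by
$$\sum_{\tilde z}\Pr[\tilde Z=\tilde z]\;\Phi(S;\Theta\,|\,\tilde Z=\tilde z).$$
Here $\tilde Z$ is an $n\times2$ array of i.i.d. data points, $S$ is independent and uniform on $\{1,2\}^n$, and the training dataset is $(\tilde Z_{i,S_i})_{i\le n}$.

*Proof:* Let $\Phi_2(p,q)$ be the value of $\Phi$ when $U$ is a uniform bit and the conditional densities of $\Theta$ are $p$ and $q$. In the situation of Definition 4(b), Lemma 4 (Appendix A) and (1) give
$$\Phi_2\big(p',p'(1+ts')\big)\le\Phi_2\big(p,p(1+ts)\big).\tag{10}$$

In case (i), any two datasets $\mathbf z$ and $\mathbf u$ with instances $p\ne q$ satisfy
$$4\Phi_2(p,q)\le\langle p-q,\bar{\mathbf u}-\bar{\mathbf z}\rangle\le4C\,\Phi_2(p,q).\tag{11}$$
Let $x_p$ be the empirical risk of one dataset with instance $p$. By (10) and (11), $\mathsf d$ is $C$-contractive, so (7) holds. If $\mathbf z$ is another dataset with instance $p$, then (11) gives $0\le\langle p-q,x_q-\bar{\mathbf z}\rangle\le C\mathsf d(p,q)$. Together with (7), this yields $\langle p-q,x_p-\bar{\mathbf z}\rangle=O(\|p-q\|_\infty^2)$ as $q\to p$. Hence $x_p-\bar{\mathbf z}$ is constant, (5) remains valid, and (8) follows.

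In case (ii), use the data distribution in (6). Every term of the sum is finite, because $\overline{\overline{\mathsf G}}$ is finite. The choice $\epsilon=0$ shows that $\Phi$ vanishes for the array containing only $x$. The arrays containing exactly one $y$ have total probability $2n\epsilon+O(\epsilon^2)$, and by (1) each has value $\Phi_2(p,q)$. Therefore
$$2\Phi_2(p,q)\le\mathsf d(p,q)\le2C\,\Phi_2(p,q).$$
Since $F$ is open, this holds for all $q$ near $p$. By (10), $\mathsf d$ is $C$-contractive, and Theorem 2 applies. ∎

## V. Explicit Tightness Factors

### A. The Square Is Necessary

A tailored information measure can outperform $I+L$ by the full amount that Theorem 1 permits.

**Theorem 4.** Let $1<C<C'$ and $n\ge1$. There exists a regular algorithm for which some information measure is $C'$-tight at order $n$, while no function of $I+L$ is tight within a factor smaller than $C^2$.

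*Proof:* Fix a small $\delta>0$. Let $s_0$ take the values $\pm1$ and have zero mean under $Q$. Choose a subset of $\{s_0=1\}$ of measure $\delta^2$. Let $s_1$ equal $\pm1/\delta$ on its two halves and vanish elsewhere. Then $s_0$ and $s_1$ are centered and orthonormal, and $\langle|s_1|,1\rangle=\delta$. On centered functions in $L^\infty$, define the invertible operator
$$Bv=v+(C-1)\langle s_0,v\rangle s_0-(1-1/C)\langle s_1,v\rangle s_1 .$$
Set $F(x)=1-B^{-1}(x-\langle x,1\rangle)$, $\mathcal U=\{p\in\mathcal D:\|p-1\|_\infty<\delta\}$, and $\mathcal Z=F^{-1}(\mathcal U)$. This algorithm is regular, and $\mathsf d(p,q)=\langle p-q,B(p-q)\rangle$.

As $t\to0$, the ratio $\mathsf d(1,1+ts_i)/J(1,1+ts_i)$ tends to $C$ for $i=0$ and to $1/C$ for $i=1$. Apply (6) to both pairs. By continuity, the two small values of $\epsilon$ can be chosen so that $I+L$ is the same in both problems. The ratio of the two generalization errors is then arbitrarily close to $C^2$. This proves the second claim.

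For the first claim, let $\chi^2$ denote the $\chi^2$-information, and let
$$W(U;\Theta)=\sup_{|h|\le1}\operatorname{Var}\big(\mathbb E[h(\Theta)\,|\,U]\big).\tag{12}$$
The function $W$ satisfies (1), because Markov kernels preserve the constraint $|h|\le1$ and conditional expectations do not increase variances. Hence $\Psi=(1+\delta)\chi^2+(C-1)W$ is an information measure.

Write $\Delta=p_{\mathbf Z}-\mathbb Ep_{\mathbf Z}$, $V=\mathbb E\langle\Delta,\Delta\rangle$, and $V(h)=\mathbb E\langle h,\Delta\rangle^2$. Then $(1-\delta)\chi^2\le V\le(1+\delta)\chi^2$ and $W=\sup_{|h|\le1}V(h)$. From (5),
$$\overline{\overline{\mathsf G}}=V+(C-1)V(s_0)-(1-1/C)V(s_1)\le\Psi .\tag{13}$$
If $|h|\le1$, the Gram matrix of $h$ and $s_1$ has diagonal entries at most one and off-diagonal entries at most $\delta$ in absolute value. Thus $V(h)+V(s_1)\le(1+\delta)V$, and so $V(s_1)\le(1+\delta)V-W$. Using this in (13) gives
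$$C\,\overline{\overline{\mathsf G}}\ \ge\ CV-(C-1)V(s_1)\ \ge\ \big(1-(C-1)\delta\big)V+(C-1)W\ \ge\ \gamma\Psi,$$
where $\gamma=(1-(C-1)\delta)(1-\delta)/(1+\delta)$. Therefore $\gamma\Psi/C$ is $(C/\gamma)$-tight, and $C/\gamma\le C'$ for small $\delta$. ∎

### B. Regularization by an $f$-Divergence

Let $0\le a<1<b\le\infty$. Let $f$ be convex, with a continuous and positive second derivative on $(a,b)$. Consider the algorithm that minimizes $\langle p,\bar{\mathbf z}\rangle+\int f(p)\,\mathrm dQ$ over densities $p$, the regularization factor being absorbed into $f$ [10]. Let
$$\mathcal U=\{p\in\mathcal D:\ a<\operatorname{ess\,inf}p,\ \operatorname{ess\,sup}p<b\},\qquad\mathcal Z=\{c-f'(p):\ p\in\mathcal U,\ c\in\mathbb R\}.$$
By convexity, the minimizer for the risk $x=c-f'(p)$ is $F(x)=p$.

This algorithm is regular. Indeed, if $\|x'-x\|_\infty\le\eta$ with $\eta$ small, the increasing function $c'\mapsto\int(f')^{-1}(c'-x')\,\mathrm dQ$ takes the value one in $[c-\eta,c+\eta]$. Hence $\mathcal Z$ is open and $F$ is continuous. The map $F$ is open because $p\mapsto c-f'(p)$ is continuous.

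**Theorem 5.** For this algorithm, let
$$\kappa=\frac{\sup_{a<u<b}uf''(u)}{\inf_{a<u<b}uf''(u)}\in[1,\infty].$$
No information measure is $C$-tight, at any order, with $C<\kappa$. If $\kappa<\infty$, a multiple of $I+L$ is $\kappa$-tight at order $n$.

*Proof:* Here $\mathsf d(p,q)=\langle p-q,f'(p)-f'(q)\rangle$. By Cauchy's mean value theorem, the ratio $(f'(u)-f'(u'))/(\log u-\log u')$ equals $\xi f''(\xi)$ for some $\xi\in(a,b)$. Together with (5), this gives the second claim.

For the first claim, fix $u,u'\in(a,b)$. Choose disjoint sets $\mathcal A$ and $\mathcal A'$ with $uQ(\mathcal A)=u'Q(\mathcal A')=\tau$. For small $\tau$, there is $p\in\mathcal U$ equal to $u$ on $\mathcal A$, equal to $u'$ on $\mathcal A'$, and constant elsewhere. Let $s$ equal $\pm1$ on the two halves of $\mathcal A$ and vanish elsewhere. Define $s'$ in the same way on $\mathcal A'$. These scores have the same law under $p$, and
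$$\mathsf d\big(p,p(1+ts)\big)=t^2\tau\,uf''(u)+o(t^2),$$
with the analogous expansion for $s'$. If some information measure is $C$-tight, Lemma 2 gives (9) for the scores $s$ and $s'/r$, for every $r>1$. Letting $t\to0$ and then $r\to1$ yields $u'f''(u')\le C\,uf''(u)$. Hence $\kappa\le C$. ∎

For $f''(u)\propto u^{\alpha-2}$ and $\alpha\neq1$, the optimal factor is $(b/a)^{|\alpha-1|}$. It is $b/a$ for reverse relative entropy and for the $\chi^2$-divergence, and $\sqrt{b/a}$ for the squared Hellinger distance. When $\mathcal U=\mathcal D$, these three algorithms therefore admit no information measure that is tight within any finite factor.

### C. Exact Expressions

Let $L_0^\infty$ denote the functions in $L^\infty$ with zero mean under $Q$.

**Corollary 1.** A regular algorithm admits a $1$-tight information measure at some order if and only if there exist $\lambda\ge0$, $b_0\in L^\infty$, and a linear map $A:L_0^\infty\to L_0^\infty$ with $\langle v,Av\rangle=0$ for all $v$, such that
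$$x_p=b_0-\lambda\log p-A(p-1)\quad\text{up to a constant, for all }p\in\mathcal U.\tag{14}$$
In that case, $\overline{\overline{\mathsf G}}=\lambda(I+L)$.

*Proof:* If (14) holds, then $\mathsf d=\lambda J$, and (5) applies. Conversely, Theorem 1 with $C=1$ gives $\mathsf d=\lambda J$. Let $h(p)\in L_0^\infty$ be the centered version of $x_p+\lambda\log p$. Then $\langle p-q,h(p)-h(q)\rangle=0$ for all $p,q\in\mathcal U$.

Fix $p_*\in\mathcal U$, and let $H(v)=h(p_*+v)-h(p_*)$ on the neighborhood $\mathcal U-p_*$ of zero in $L_0^\infty$. It follows that $\langle v,H(v)\rangle=0$ and $\langle v,H(w)\rangle=-\langle w,H(v)\rangle$. If $\sum_ic_iw_i=0$, then $\sum_ic_iH(w_i)$ is orthogonal to every small $v\in L_0^\infty$, so it vanishes. Thus $H$ extends to a linear map $-A$, which gives (14). ∎

For $\lambda>0$ and $A=0$, (14) is a Gibbs algorithm. When $\lambda>0$ and $A$ has a bounded antisymmetric kernel $k$, (14) is the logit equilibrium equation [21] of a symmetric zero-sum game, with reference density proportional to $e^{b_0/\lambda}$. In this game, playing $\theta$ against $\theta'$ costs $\bar{\mathbf z}(\theta)-\bar{\mathbf z}(\theta')+k(\theta,\theta')$.

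## VI. A Stable Chentsov Theorem

This section proves Theorem 2.

### A. Monotonicity

Fix distinct $p,q\in\mathcal U$. Set $v=q-p$, $p_t=p+tv$, and $\phi(t)=-\langle v,x_{p_t}\rangle$. These are defined on an open interval containing $[0,1]$. From (4),
$$\mathsf d(p_t,p_{t+h})=h\,\big(\phi(t+h)-\phi(t)\big).\tag{15}$$
By Definition 4(a), for each $t$ the right-hand side is nonnegative when $|h|$ is small. Let $t^*=\sup\{t\in[0,1]:\phi(t)\ge\phi(0)\}$. Applying this observation at $t^*$ from the left gives $\phi(t^*)\ge\phi(0)$. Applying it from the right then gives $t^*=1$. Hence $\mathsf d\ge0$ on $\mathcal U\times\mathcal U$.

For a score $s$ at $p$, let $\overline g(p,s)$ and $\underline g(p,s)$ be the upper and lower limits of $t^{-2}\mathsf d(p,p(1+ts))$ as $t\downarrow0$. Both take values in $[0,\infty]$ and are positively homogeneous of degree two in $s$. Applying (9) to $s'/r$ and letting $r\downarrow1$ shows that
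$$s'\preceq s\quad\Longrightarrow\quad\overline g(p',s')\le C\,\overline g(p,s)\ \text{ and }\ \underline g(p',s')\le C\,\underline g(p,s).\tag{16}$$

### B. Construction of the Temperature

Fix $p_*\in\mathcal U$. For each $k\ge2$, partition $\mathcal M$ into $k$ cells of $p_*$-probability $1/k$, which is possible because $Q$ is atomless. Identify $\mathcal V_k=\{v\in\mathbb R^k:\sum_iv_i=0\}$ with step functions on this partition. Equip it with the inner product $(v,w)_k=\frac1k\sum_iv_iw_i$.

For $w$ in a small ball of $\mathcal V_k$ around zero, let $T(w)\in\mathcal V_k$ represent the linear functional $v\mapsto-\langle p_*v,x_{p_*(1+w)}\rangle$. Then
$$\big(w-w',T(w)-T(w')\big)_k=\mathsf d\big(p_*(1+w),p_*(1+w')\big)\ge0 .$$
By Mignot's theorem, $T$ is differentiable at some $w_k$ with $\|w_k\|_\infty<1/k$. Set $q_k=p_*(1+w_k)$ and $g_k(v)=(v,DT(w_k)v)_k$. For $v\ne0$, the function $v/(1+w_k)$ is a score at $q_k$, and
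$$\overline g\Big(q_k,\frac v{1+w_k}\Big)=\underline g\Big(q_k,\frac v{1+w_k}\Big)=g_k(v).\tag{17}$$

A permutation-invariant quadratic form on $\mathcal V_k$ is a multiple of $(v,v)_k$. Hence there exists $\lambda_k\ge0$ such that
$$\frac1{k!}\sum_\pi g_k(\pi v)=\lambda_k\,(v,v)_k\quad\text{for all }v\in\mathcal V_k,\tag{18}$$
where $\pi$ ranges over the permutations of the coordinates. Fix a subsequence along which $\lambda_k$ converges to some $\lambda\in[0,\infty]$.

### C. Comparison with the Fisher Metric

Let $s$ be any score at any $p\in\mathcal U$. Let $v_k\in\mathcal V_k$ consist of the averages of the quantile function of $s$ over $k$ equal subintervals of $[0,1]$. These averages lie between $\operatorname{ess\,inf}s$ and $\operatorname{ess\,sup}s$. As step functions on $[0,1]$, they converge in $L^2$ to the quantile function. In particular, $(v_k,v_k)_k\to\langle p,s^2\rangle$.

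Consider the score $\sigma_{k,\pi}=\pi v_k/(1+w_k)$ at $q_k$. Its values and their probabilities differ from those of $v_k$ by factors $1+O(1/k)$, uniformly in $\pi$. Lemma 3 (Appendix A) therefore applies along every sequence of permutations. Hence, for each $r>1$ and all large $k$,
$$s/r\ \preceq\ \sigma_{k,\pi}\ \preceq\ rs\quad\text{for all }\pi.$$
From (16) and (17),
$$r^{-2}\,\overline g(p,s)\ \le\ C\,g_k(\pi v_k)\ \le\ C^2r^2\,\underline g(p,s).\tag{19}$$
The first inequality shows that $\overline g(p,s)$ is finite. Average (19) over $\pi$ using (18), let $k\to\infty$ along the fixed subsequence, and let $r\downarrow1$. This shows that $\lambda<\infty$ and that
$$\frac\lambda C\,\langle p,s^2\rangle\ \le\ \underline g(p,s)\ \le\ \overline g(p,s)\ \le\ C\lambda\,\langle p,s^2\rangle.\tag{20}$$
The constant $\lambda$ depends on neither $p$ nor $s$.

### D. Integration

Return to $p$, $q$, $v$, and $\phi$ of Section VI-A, and let $i(t)=\langle v^2,1/p_t\rangle$. Apply (20) to the scores $\pm v/p_t$ at $p_t$. By (15), all four Dini derivatives of $\phi$ at every $t$ lie in $[\lambda i(t)/C,\ C\lambda i(t)]$. Since $i$ is bounded on $[0,1]$, the function $\phi$ is Lipschitz there. Finally,
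$$\mathsf d(p,q)=\int_0^1\phi'(t)\,\mathrm dt,\qquad\int_0^1i(t)\,\mathrm dt=\langle q-p,\log q-\log p\rangle=J(p,q).$$
This proves (7). ∎

## VII. Conclusions and Final Remarks

For regular algorithms, the term $\lambda(I+L)$ isolated by the method of gaps is not an artifact of the Gibbs reference. Either it describes the generalization error within a constant factor, or no information measure does. Let $\kappa_*$ be the best factor over all information measures at order $n$, and let $\kappa_J$ be the best factor over multiples of $I+L$. Then
$$\kappa_*\le\kappa_J\le\kappa_*^2,$$
and Theorems 5 and 4 show that neither inequality can be improved.

The scope of these results has three limits. First, the assumption that $Q$ is atomless cannot simply be dropped. Consider two models, and select the first with probability $x(2)-x(1)\in(0,1)$ when the empirical risk is $x$. Then $\mathsf d$ is the squared difference of these probabilities, and $\overline{\overline{\mathsf G}}=W/4$ with $W$ in (12). Yet $J/\mathsf d$ is unbounded. This is the binary exception identified in [16].

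Second, the instances of the algorithm must fill an open set. This excludes deterministic algorithms and finite-dimensional families of densities. Third, bounds that use the loss values or a metric on the models, such as evaluated conditional mutual information and Wasserstein bounds, fall outside Definition 2. No claim is made about them. For the three regularizers discussed after Theorem 5, with $\mathcal U=\mathcal D$, any uniformly tight bound must likewise fall outside Definition 2.

## Appendix A: Properties of the Convex Order

**Lemma 3.** Let $X$ be bounded, centered, and nonzero, with $a=\operatorname{ess\,inf}X$ and $b=\operatorname{ess\,sup}X$. Let $X_k$ be centered and converge to $X$ in distribution, with $\liminf_k\operatorname{ess\,inf}X_k\ge a$ and $\limsup_k\operatorname{ess\,sup}X_k\le b$. Then, for every $r>1$ and all large $k$,
$$X/r\preceq X_k\preceq rX.$$

*Proof:* Let $c_Y(u)=\mathbb E(Y-u)^+$. For bounded centered variables, $Y\preceq Y'$ is equivalent to $c_Y\le c_{Y'}$. It suffices to check this on an interval containing the range of $Y$, because outside that interval $c_Y(u)=(-u)^+\le c_{Y'}(u)$. The functions $c_{X_k}$ are $1$-Lipschitz and converge pointwise to $c_X$, hence uniformly on compact sets.

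The quantity $\mathbb E[X\mathbf 1\{X>\tau\}]$ is nonnegative for all $\tau$ and positive for $\tau\in(a,b)$. Therefore, for $u\in(ra,rb)$,
$$c_{rX}(u)-c_X(u)=\int_1^r\mathbb E\big[X\mathbf 1\{\rho X>u\}\big]\,\mathrm d\rho>0 .\tag{21}$$
For large $k$, the range of $X_k$ lies in the compact interval $[\sqrt r\,a,\sqrt r\,b]\subset(ra,rb)$. Uniform convergence then gives $X_k\preceq rX$. Applying (21) to $X/r$ gives $c_X>c_{X/r}$ on $[a/r,b/r]$. Uniform convergence then gives $X/r\preceq X_k$. ∎

**Lemma 4.** Let $s$ and $s'$ be scores at $p$ and $p'$, with $rs'\preceq s$ for some $r>1$. There exist a finite partition of $\mathcal M$ and a Markov kernel $K$ such that $K(\cdot|\theta)$ belongs to $\mathcal D$, depends only on the cell of $\theta$, and satisfies
$$Kp=p',\qquad K(sp)=s'p'.\tag{22}$$

*Proof:* Partition $\mathcal M$ according to a fine grid of values of $s$. Let $\hat s$ be the conditional expectation of $s$ given this partition, under $p$. For a sufficiently fine grid, Lemma 3 gives $s/\sqrt r\preceq\hat s$, and thus $\sqrt r\,s'\preceq\hat s$.

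Couple $\hat s$ and $\sqrt r\,s'$ by Strassen's theorem. Then draw $\Theta\sim p$ given the value of $\hat s$, and $\Theta'\sim p'$ given the value of $s'$, conditionally independently. This yields $\mathbb E[s(\Theta)|\Theta']=\sqrt r\,s'(\Theta')$.

The conditional law $K_0$ of $\Theta'$ given $\Theta$ depends only on the cell of $\Theta$. It satisfies $K_0p=p'$ and $K_0(sp)=\sqrt r\,s'p'$. Its densities are bounded, because $p'$ is a finite mixture of them with positive weights. The kernel $K=r^{-1/2}K_0+(1-r^{-1/2})p'$ has all the required properties. ∎

## Appendix B: Proof of Lemma 2

Fix $x\in\mathcal Z$ with $F(x)=p$, and a ball around $x$ contained in $\mathcal Z$. Say that a point $y$ of this ball *produces* $q$ if $F(x+(y-x)/n)=q$. Since $F$ is open, every $q$ sufficiently close to $p$ is produced by some $y$. Moreover, $y$ can be chosen to tend to $x$ as $q\to p$. The same holds at a point $x'$ with $F(x')=p'$.

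By (3), the generalization error is nonnegative for admissible product measures. Condition (a) of Definition 4 therefore follows from (6). The proof of condition (b) is divided into four parts.

**1) A kernel that matches $m+1$ instances.** Let $K$ be the kernel of Lemma 4. Choose $a_2,\dots,a_m\in L^\infty$ that are orthonormal in $L^2(p)$ and orthogonal there to $s$ and to the indicators of all cells. This is possible because $L^\infty$ is infinite-dimensional. Note that $K(a_jp)=0$. When $m=1$, no such functions are needed.

Fix a small $\rho>0$. For small $t>0$, let
$$p_0=p,\qquad p_1=p(1+ts),\qquad p_j=p(1+\rho a_j)\quad(2\le j\le m).$$
These densities are linearly independent. For $j\ge1$, let $y_j$ produce $p_j$.

Let $y'$ produce $p'(1+ts')$ from $x'$, with $y'\to x'$ as $t\to0$. Set
$$p'_j=F\big(x'+j(y'-x')/n\big),\qquad0\le j\le m.$$
Then $p'_0=p'$ and $p'_1=p'(1+ts')$. By continuity of $F$, each $p'_j$ tends to $p'$ in $L^\infty$ as $t\to0$. Define
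$$K_t(\cdot|\theta)=K(\cdot|\theta)+\frac1\rho\sum_{j=2}^ma_j(\theta)\,(p'_j-p').$$
For all sufficiently small $t$, this is a Markov kernel whose densities are bounded above and below by positive constants. From (22) and the orthogonality relations,
$$K_tp_j=p'_j,\qquad0\le j\le m.\tag{23}$$
Fix any such $t$. All limits below are taken as $\epsilon\to0$.

**2) Two learning problems.** In the *target* problem, the data points are i.i.d. with law $(1-\epsilon)\delta_{x'}+\epsilon\delta_{y'}$, and the model is denoted by $\Theta'$. Let $N'$ be the number of occurrences of $y'$ among $Z'_1,\dots,Z'_m$, so that
$$\Pr[N'=j]=\omega_j=\binom mj\epsilon^j(1-\epsilon)^{m-j}.$$
The conditional density of $\Theta'$ given $Z'_1,\dots,Z'_m$ depends only on $N'$. Denote it by $\tilde p'_j$ when $N'=j$. The remaining data points all equal $x'$ with probability tending to one, and only finitely many instances occur. Hence $\tilde p'_j\to p'_j$ in $L^\infty$.

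In the *source* problem, the data points are also i.i.d. Their law puts mass $\epsilon+\epsilon^{3/2}$ on $y_1$, mass $\epsilon^{3/2}$ on each of $y_2,\dots,y_m$, and the remaining mass on $x$. The model is denoted by $\Theta$. Both problems are admissible, because balls are convex.

For $j\geq1$, let $\mathcal E_j$ be the event that one of $Z_1,\dots,Z_m$ equals $y_j$ and the others equal $x$. These events are disjoint. For small $\epsilon$,
$$\Pr[\mathcal E_1]=m\epsilon+m\epsilon^{3/2}+O(\epsilon^2)\ge\omega_1,$$
$$\Pr[\mathcal E_j]=m\epsilon^{3/2}\big(1+O(\epsilon)\big)\ge\omega_j\qquad(2\le j\le m).$$
On $\mathcal E_j$, set $N=j$ with probability $\omega_j/\Pr[\mathcal E_j]$, using independent randomness. In all other cases, set $N=0$. Then $N$ is a randomized function of $Z_1,\dots,Z_m$ with exactly the law of $N'$.

Let $\tilde p_j$ be the conditional density of $\Theta$ given $N=j$. As before, $\tilde p_j\to p_j$ in $L^\infty$ for $j\ge1$. The same holds for $j=0$, because the whole dataset consists of copies of $x$ with probability tending to one.

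**3) Exact simulation.** The Gram matrix of $\tilde p_0,\dots,\tilde p_m$ converges to that of $p_0,\dots,p_m$, which is invertible. Hence there are functions $\psi_0,\dots,\psi_m$, bounded in $L^\infty$ uniformly for small $\epsilon$, with $\langle\psi_i,\tilde p_j\rangle=\mathbf 1\{i=j\}$. Define
$$K_{t,\epsilon}(\cdot|\theta)=K_t(\cdot|\theta)+\sum_{j=0}^m\psi_j(\theta)\,\big(\tilde p'_j-K_t\tilde p_j\big).$$
Each difference in the sum has integral zero and, by (23), tends to zero in $L^\infty$. Thus $K_{t,\epsilon}$ is a Markov kernel for small $\epsilon$, and $K_{t,\epsilon}\tilde p_j=\tilde p'_j$ for every $j$.

Now pass $\Theta$ through $K_{t,\epsilon}$. Independently, replace $(Z_1,\dots,Z_m)$ by a uniformly random arrangement of $N$ copies of $y'$ and $m-N$ copies of $x'$. The resulting pair has exactly the law of $\big((Z'_1,\dots,Z'_m),\Theta'\big)$. By (1),
$$\Phi(Z'_1,\dots,Z'_m;\Theta')\le\Phi(Z_1,\dots,Z_m;\Theta).\tag{24}$$

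**4) Conclusion.** By (3) and (24), the generalization error of the target problem is at most $C$ times that of the source problem. By Lemma 1, this reads
$$n\epsilon\,\mathsf d(p',p'_1)+O(\epsilon^2)\ \le\ C\,n\epsilon\,\mathsf d(p,p_1)+O(\epsilon^{3/2}).$$
Dividing by $n\epsilon$ and letting $\epsilon\to0$ gives (9). ∎
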